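# A short proof of the maximum likelihood formula for oncogenetic tree models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Von Heydebreck, Gunawan and Füzesi (2004) gave explicit estimates of the edge probabilities of an oncogenetic tree with a fixed binary topology. They proved that these maximize the likelihood whenever they are defined and lie in $(0,1]$. We give a short, self-contained proof of this theorem, including its boundary cases, and show that the maximizer is unique. The fitted model reproduces the frequency with which each subtree contains an alteration, so the data may be replaced by the fitted distribution without changing the likelihood. One application of the inequality of arithmetic and geometric means then finishes the proof. No change of parameters, differentiation or boundary analysis is needed.

*Keywords:* Loss tomography; Maximum likelihood; Oncogenetic tree.

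## 1. INTRODUCTION

The genetic alterations found in a tumour tend to occur in correlated groups. Desper *et al.* (2000) described such dependences by a rooted tree whose leaves are the observed alterations and whose inner nodes are hidden precursor events. The main theorem of von Heydebreck *et al.* (2004) gives the maximum likelihood parameters of a binary tree in closed form, provided that the formulas are defined and yield values in $(0,1]$. Their proof inverts a recursion to obtain new parameters and splits the likelihood into one factor for each set of siblings. It then solves the gradient equations of a factor, examines its limits at the boundary, and treats vanishing counts separately.

The same model describes packet loss in multicast networks. There, Cáceres *et al.* (1999) had already obtained the estimator by equating observed and expected subtree frequencies, and had related it to the likelihood equations. Zhu and Deng (2011) and Deng *et al.* (2016) established maximality by appealing to exponential families. The argument of Deng *et al.*, which is the closest to ours, uses two changes of parameters, the likelihood equations, a lemma on their roots and the general theory of such families. It is restricted to edge probabilities strictly between 0 and 1. Zhu (2015) derived the estimating equations quickly from the binomial likelihoods of single subtree counts, but that calculation does not by itself show that the joint likelihood is maximized.

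In this article, we compare the estimate directly with an arbitrary competitor. The ingredients are known. The product formula in Section 3.1 appears in von Heydebreck *et al.* (2004), and we write it as Zhu and Deng (2011) do. The estimator and its fitting property go back to Cáceres *et al.* (1999). The principle that a distribution of product form maximizes the likelihood when it fits the relevant frequencies is classical (Birch, 1963; Darroch and Ratcliff, 1972). Our contribution is to combine these facts so that the reparametrizations and the likelihood equations become unnecessary. The only result used without proof is the weighted inequality of arithmetic and geometric means.

## 2. THE MODEL

Consider a finite rooted tree with vertex set $V$, root $r$ and leaf set $L\subseteq V\setminus\{r\}$. We write $Par(v)$ for the parent of $v$ and $Ch(v)$ for its set of children. Nodes other than the root and the leaves are called *hidden*. The tree is *binary* if every hidden node has two children. The root may have any positive number of children.

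For each $v\ne r$, the edge into $v$ carries a probability $p_v\in(0,1]$. Toss independent coins, one for each $v\neq r$, with success probabilities $p_v$. Put $X_v=1$ if all coins on the path from $r$ to $v$ succeed, including the coin at $v$, and $X_v=0$ otherwise. In particular, $X_r=1$. Only the *profile* $(X_l)_{l\in L}$ is observed. Probabilities under this model are denoted by $P_p$.

The distribution of the profile determines $p$. Indeed, if $v$ is hidden and $k,l$ are leaves in the subtrees of two different children of $v$, then the paths to $k$ and $l$ share exactly the path to $v$, so

$$
P_p(X_v=1)=\frac{P_p(X_k=1)\,P_p(X_l=1)}{P_p(X_k=X_l=1)}. \tag{2.1}
$$

Thus all marginal probabilities are determined, and $p_v=P_p(X_v=1)/P_p(X_{Par(v)}=1)$. This observation is also made by von Heydebreck *et al.* (2004). We need it only for uniqueness.

## 3. MAXIMUM LIKELIHOOD ESTIMATION

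The data are the profiles $x_1,\dots,x_N$ of $N\geq1$ tumours, and the likelihood is $\mathcal L(p)=\prod_j P_p(x_j)$. For a profile $x$ and a node $v\neq r$, let $y_v(x)=1$ if $x$ has an alteration at some leaf of the subtree rooted at $v$, and $y_v(x)=0$ otherwise. Set $y_r(x)=1$. We also regard $y_v$ as a random variable, by evaluating it at the random profile. Define

$$
m_v=\sum_{j=1}^N y_v(x_j)\quad(v\in V),\qquad n_v=m_{Par(v)}-m_v\quad(v\ne r).
$$

Throughout, $0^0=1$.

### 3.1 The likelihood of a tree

Let $q_v=P_p(y_v=0\mid X_{Par(v)}=1)$. The coins produce the profile $x$ if and only if

* the coin at $v$ succeeds for each $v\ne r$ with $y_v(x)=1$, and
* for each $v$ with $y_{Par(v)}(x)=1$ and $y_v(x)=0$, every path from $v$ down to a leaf contains a failed coin, possibly at $v$ itself.

These requirements concern disjoint sets of coins and have probabilities $p_v$ and $q_v$, respectively. Hence

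$$
P_p(x)=\prod_{v\ne r}p_v^{\,y_v(x)}\,q_v^{\,y_{Par(v)}(x)-y_v(x)}. \tag{3.1}
$$

### 3.2 The maximum for a fixed binary topology

For a hidden node $v$ with children $a,b$, the number of tumours with alterations in both subtrees is $c_v=m_a+m_b-m_v$. Assuming that these numbers are positive, put

$$
M_r=N,\qquad M_l=m_l\quad(l\in L),\qquad M_v=\frac{m_am_b}{c_v}\quad(v\text{ hidden}). \tag{3.2}
$$

The last expression is the Lincoln–Petersen capture–recapture estimate of the number of tumours in which $v$ has occurred, with the two subtrees acting as the two captures. It is positive, and the equation $m_v=m_a+m_b-m_am_b/M_v$ can be written as

$$
1-\frac{m_v}{M_v}=\prod_{w\in Ch(v)}\Bigl(1-\frac{m_w}{M_v}\Bigr). \tag{3.3}
$$

**THEOREM 3.1** *Let the tree be binary, with $c_v>0$ at every hidden node. If all the numbers*

$$
\hat p_v=M_v/M_{Par(v)}\qquad(v\neq r)
$$

*lie in $(0,1]$, then $\hat p$ is the unique maximizer of $\mathcal L$ on $(0,1]^{V\setminus\{r\}}$.*

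*Proof.* Write $\hat P=P_{\hat p}$. We first check, from the leaves upwards, that

$$
\hat P(y_v=1\mid X_v=1)=m_v/M_v\qquad(v\ne r).
$$

At a leaf, both sides equal 1. At a hidden node $v$, given $X_v=1$, the events $\{y_w=1\}$ for $w\in Ch(v)$ are independent. By induction their probabilities are $\hat p_wm_w/M_w=m_w/M_v$, so (3.3) gives the claim for $v$. The product of the $\hat p$'s along the path to $v$ telescopes to $\hat P(X_v=1)=M_v/N$, and therefore

$$
\hat P(y_v=1)=m_v/N. \tag{3.4}
$$

This holds trivially at the root as well.

By (3.4), every exponent in (3.1) has the same mean under $\hat P$ as in the sample. Let $S$ be the set of profiles with $\hat P(x)>0$. Taking the geometric mean of (3.1), first over the sample and then with weights $\hat P(x)$, gives for every $p$

$$
\mathcal L(p)^{1/N}=\prod_{v\ne r}p_v^{\,m_v/N}q_v^{\,n_v/N}=\prod_{x\in S}P_p(x)^{\hat P(x)}. \tag{3.5}
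$$

In particular, $\mathcal L(\hat p)>0$. By the weighted inequality of arithmetic and geometric means,

$$
\left(\frac{\mathcal L(p)}{\mathcal L(\hat p)}\right)^{1/N}
=\prod_{x\in S}\left(\frac{P_p(x)}{\hat P(x)}\right)^{\hat P(x)}
\le\sum_{x\in S}P_p(x)\le1. \tag{3.6}
$$

Equality requires that $P_p(x)/\hat P(x)$ be constant on $S$ and that $P_p(S)=1$. The two profile distributions then coincide, and $p=\hat p$ by (2.1). $\square$

All exponents above are non-negative, so the proof remains valid when some $q_v$ or $n_v$ is zero.

To recognize the theorem in its original notation, put $\hat q_v=1-m_v/M_{Par(v)}$. For a child $k$ of the root, and for the children $a,b$ of a hidden node $v$, definition (3.2) gives

$$
\hat q_k=\frac{n_k}{m_k+n_k},\qquad(\hat q_a,\hat q_b)=\Bigl(\frac{n_a}{m_b},\frac{n_b}{m_a}\Bigr).
$$

By (3.3), $1-\hat q_a\hat q_b=m_v/M_v$. Hence

$$
\hat p_l=1-\hat q_l\quad(l\in L),\qquad \hat p_v=\frac{1-\hat q_v}{1-\hat q_a\hat q_b}\quad(v\text{ hidden}).
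$$

These are the estimates in Proposition A.1 and equation (3.11) of von Heydebreck *et al.* (2004). Each of their conditions $n_a<m_b$ and $n_b<m_a$ is equivalent to $c_v>0$, and they too require $0<\hat p_v\le1$. The hypotheses are thus the same.

### 3.3 Non-binary topologies

The proof used the values $M_v$ at hidden nodes only through (3.3), which is the equation of Cáceres *et al.* (1999). It therefore also proves the following statement, word for word.

Let every hidden node have at least two children, and set $M_r=N$ and $M_l=m_l$ for $l\in L$. Suppose that positive numbers $M_v$ solve (3.3) at the hidden nodes, and that all ratios $M_v/M_{Par(v)}$ lie in $(0,1]$. Then these ratios are the unique maximum likelihood parameters.

## 4. AN EXAMPLE

Let the root have a single child $u$, whose children are a leaf $A$ and a hidden node $v$. Let the children of $v$ be leaves $B$ and $C$. Consider the ten tumours in the first row of the table.

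| Alterations | none | $A$ | $B$ | $C$ | $AB$ | $AC$ | $BC$ | $ABC$ |
|---|---|---|---|---|---|---|---|---|
| Observed count | 5 | 2 | 0 | 1 | 1 | 0 | 0 | 1 |
| Fitted count $N\hat P(x)$ | 5 | 2 | 1/3 | 1/3 | 2/3 | 2/3 | 1/3 | 2/3 |

Here $(m_u,m_v,m_A,m_B,m_C)=(5,3,4,2,2)$, so $M_u=6$ and $M_v=4$. Theorem 3.1 gives

$$
(\hat p_u,\hat p_v,\hat p_A,\hat p_B,\hat p_C)=\bigl(\tfrac35,\tfrac23,\tfrac23,\tfrac12,\tfrac12\bigr).
$$

The two rows differ, but they have the same five subtree counts and hence the same likelihood function. This is the content of (3.5). The model $\hat p$ fits the second row perfectly, and (3.6) says that no model can improve on a perfect fit.

## 5. DISCUSSION

The likelihood is awkward to differentiate because $q_v$ depends on all the edge probabilities in a subtree. Von Heydebreck *et al.* (2004) and Deng *et al.* (2016) deal with this by changing coordinates. In (3.5), the $q_v$ are just non-negative numbers raised to equal powers on both sides, and their dependence on $p$ never enters. Moreover, (3.6) compares $\hat p$ with every admissible $p$. There is consequently no need to show beforehand that a maximum exists, to classify stationary points, or to distinguish interior from boundary estimates.

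Like the original theorem, Theorem 3.1 concerns a fixed topology and data for which the estimates are defined and admissible. We make no claim about the heuristics that von Heydebreck *et al.* use to contract inadmissible edges and to search among topologies.

## APPENDIX A

The original proof rests on the following two-variable maximization. It is not needed above, but it also follows from the inequality in (3.6). The reduction to a trinomial likelihood is familiar from capture–recapture theory (see Sanathanan, 1972).

**PROPOSITION A.1** *Let $m_1,m_2,n_1,n_2$ be non-negative integers with $m_1+n_1=m_2+n_2=m$, $n_1<m_2$ and $n_2<m_1$. Then*

$$
f(z_1,z_2)=\frac{(1-z_1)^{m_1}z_1^{n_1}(1-z_2)^{m_2}z_2^{n_2}}{(1-z_1z_2)^m}
$$

*has its unique maximum on $[0,1)^2$ at $(n_1/m_2,\;n_2/m_1)$.*

*Proof.* Put $c=m-n_1-n_2>0$ and $t_i=z_i/(1-z_i)\in[0,\infty)$. Since $1-z_1z_2=(1-z_1)(1-z_2)(1+t_1+t_2)$, we have

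$$
f=s_1^{n_1}s_2^{n_2}s_3^{c},\qquad\text{where}\quad s=\frac{(t_1,t_2,1)}{1+t_1+t_2}.
$$

As in (3.6), this product has its unique maximum among probability vectors at $s=(n_1,n_2,c)/m$. That vector corresponds to $t_i=n_i/c$, that is, to $z_i=n_i/(n_i+c)$. Finally, $n_1+c=m_2$ and $n_2+c=m_1$. $\square$
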